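# Noise rejection of batch ARMarkov networks with Gaussian signals: error bounds uniform in the network size

Claude

*Autonomous unpublished manuscript*

A batch ARMarkov network identifies a linear plant by adapting $d$ weights along a normalized gradient averaged over the last $R$ samples. Hyland et al. used averaging approximations to argue that its noise-induced errors vanish as the network parameters grow. This paper removes those approximations for the network with Toeplitz weights and gives finite-time bounds. The signals are assumed stationary and Gaussian, with exponentially decaying memory and a joint spectrum bounded away from zero, and the normalizer has a floor proportional to $d$. For every learning rate $\alpha$ in $(0,2)$ bounded away from 2, the weights approach the least-squares weights with time constant $O(N)$, where $N=d/\alpha+R$. The remaining mean-square error is $O(d/N+1/(d+R))$, with constants independent of $d$, $R$ and $\alpha$. For a white input, the leading term of the error in the Markov parameters is found exactly. It shows that the order $d/N$ is attained when these parameters form a fixed fraction of the weights, $d/N\to0$ and $\alpha d\to\infty$.

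## 1. Introduction

An ARMarkov model predicts the output of a plant from recent inputs and distant outputs, so that $L$ of its coefficients are Markov parameters. Hyland et al. (1997) built an adaptive network on a batch form of this model; see also Akers and Bernstein (1997). Their main results for Toeplitz weights, Theorems 7 and 8, assert that the bias vanishes as $L\to\infty$ and that the fluctuation vanishes as $R\to\infty$. The arguments replace the random step by a constant, treat the weights as uncorrelated with the current data, and drop products of fluctuations. They give no rates, and do not say how $R$ must grow with $L$.

The second approximation is the independence assumption of adaptive filtering, which fails for a tapped delay line (Florian and Feuer 1986). Exact moment equations are available for short filters (Douglas and Pan 1995), and an approximate theory for long ones (Butterweck 2001). Guo and Ljung (1995) and Aguech et al. (2000) justify averaging for a fixed number of weights and a sufficiently small step. Huo et al. (2023) describe the bias caused by Markovian data in that regime. Reyhanian and Haupt (2021) and Shen et al. (2026) study single-sample gradient laws. Qin and Chen (2026) study overlapping batches and, under their assumptions, find a steady-state error that does not depend on the batch size.

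The closest general result known to us is that of Mou et al. (2021). After $k$ samples they obtain a last-iterate squared error of order $t_{\rm mix}d/k$, where $t_{\rm mix}$ is the mixing time of the data. For general Markovian data, a mixing-time factor cannot be avoided (Nagaraj et al. 2020). In the present network the Markov state includes the delay lines, so $t_{\rm mix}$ is of order $d+R$.

This paper shows that, for Gaussian signals and a floored normalizer, the network pays neither this factor nor a logarithm of $d$. For example, take $R=1$ and a bounded initial error. A mean-square error of order $\epsilon\in[1/d,1/2]$ is then reached in $O((d/\epsilon)\log(1/\epsilon))$ samples, whereas the mixing-time bound calls for $d^2/\epsilon$. The result holds for every batch size, and the regressors may themselves contain coloured sensor noise.

Several ingredients are borrowed. The energy inequality is of the kind used by Hassibi et al. (1996), and the passage from excitation to stability goes back to Bitmead and Anderson (1980). The expansion about the averaged system follows Aguech et al. (2000), and Lemma 2 is in the spirit of Haagerup and Pisier (1993). The main new step is a bound, independent of $d$, on the derivatives of the weights with respect to recent data. Combined with Gaussian integration by parts, it takes the place of the independence assumption.

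Section 2 describes the network, and §3 establishes the stability of its update law. Noise rejection is treated in §4 and illustrated in §5.

## 2. Batch ARMarkov network and update law

Let $u_k$ be the scalar input and $y_k$ the measured scalar output. For integers $L,M\ge0$ with $d=L+2M\ge1$, the regressor is

$$\phi_k=(u_{k-1},\dots,u_{k-L-M},\;y_{k-L-1},\dots,y_{k-L-M})^T\in\mathbb R^d .$$

For $R\ge1$, let $\Phi_k$ have rows $\phi_{k-r}^T/\sqrt R$ and let $Y_k$ have entries $y_{k-r}/\sqrt R$, for $0\le r<R$. The free parameters of the Toeplitz weighting matrices form a vector $W_k$. It starts from a deterministic $W_0$ and obeys

$$W_{k+1}=W_k+\mu_k\Phi_k^T(Y_k-\Phi_kW_k),\qquad \mu_k=\frac{\alpha}{\max\{\tau_k,\nu d\}},\qquad \tau_k=\operatorname{tr}\Phi_k^T\Phi_k. \tag{1}$$

This is the law of Hyland et al. (1997), with the step in their form (A 36), except for the floor $\nu d$.

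**Assumption 1:** The signals satisfy $(u_k,y_k)^T=\sum_{l\ge0}K_l\xi_{k-l}$, where the $\xi_k$, $k\in\mathbb Z$, are independent standard Gaussian vectors in $\mathbb R^2$. The entries of $K_l$ are bounded by $C_0e^{-2sl}$ for some $s\in(0,1]$. The function $K(\omega)=\sum_lK_le^{-\mathrm il\omega}$ satisfies $K(\omega)K(\omega)^*\succeq mI$ for some $m>0$. Finally, $0<\nu\le m$ and $0<\alpha\le\bar\alpha$, where $1\le\bar\alpha<2$.

Assumption 1 is in force throughout. It covers the *sensor noise model* $y=Gu+v$, in which $G$ is stable, rational and strictly proper, and $u$ and $v$ are independent, centred, stationary Gaussian ARMA processes with positive spectral densities. If $\nu\le m/2$, then (A 19) below shows that the floor is active at a given step with probability $O(1/(d+R))$.

Define

$$\Gamma=\mathbb E\phi_k\phi_k^T,\quad \hat\Gamma_k=\Phi_k^T\Phi_k,\quad W^\circ=\Gamma^{-1}\mathbb E\phi_ky_k,\quad \varepsilon_k=y_k-\phi_k^TW^\circ,$$

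$$\mu=\frac{\alpha}{\operatorname{tr}\Gamma},\qquad N=\frac d\alpha+R,\qquad \kappa=\frac dN .$$

Unless stated otherwise, positive constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $C_0,s,m,\nu,\bar\alpha$. Thus $mI\preceq\Gamma\preceq CI$, $\mu\asymp\alpha/d$ and $\kappa\asymp\min\{\alpha,d/R\}$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and set $\|f\|^2=\mathbb E|f|^2$. We also set $\|f\|_D^2=\|f\|^2+\|\nabla f\|^2$, where $\nabla$ is the weak gradient with respect to all the $\xi_k$.

## 3. Stability of the update law

We first consider the error dynamics of (1) under two disturbances, one entering the output error and one entering the weights. Both may be correlated with the regressors.

**Theorem 1:** *Let*

$$q_{k+1}=q_k+\mu_k\Phi_k^T(\eta_k-\Phi_kq_k)+\mu h_k,\qquad k\ge0, \tag{2}$$

*where $q_0$ is a function of $(\xi_j)_{j\le0}$ with $\|q_0\|_D<\infty$, and $\eta_k,h_k$ are functions of $(\xi_j)_{j\le k}$ satisfying*

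$$\|\eta_k\|_D^2+(1+\alpha R/d)\|h_k\|_D^2\le\zeta^2 .$$

*Then, for all $k\ge0$,*

$$\|q_k\|^2\lesssim e^{-ck/N}\|q_0\|_D^2+\zeta^2. \tag{3}$$

**Proof:** The argument is given in the Appendix.

## 4. Noise rejection properties of the network

### 4.1. Noise rejection with a coloured input

Let $p_k$ be the stationary solution of the averaged equation

$$p_{k+1}=(I-\mu\Gamma)p_k+\mu\hat c_k,\qquad \hat c_k=\frac1R\sum_{r=0}^{R-1}\phi_{k-r}\varepsilon_{k-r}. \tag{4}$$

This is the steady-state form of the fluctuation model of Hyland et al. (1997). The main theorem bounds its distance from the true weight error.

**Theorem 2:** *For all $L,M,R,\alpha$ as above, $\mathbb Ep_k=0$ and $\|p_k\|^2\lesssim\kappa$. Moreover, for all $k\ge0$,*

$$\|W_k-W^\circ-p_k\|\le\Delta_k:=C\Big[e^{-ck/N}\big(|W_0-W^\circ|+\sqrt\kappa\big)+\kappa+(d+R)^{-1/2}\Big]. \tag{5}$$

*Consequently $|\mathbb EW_k-W^\circ|\le\Delta_k$, $\|W_k-\mathbb EW_k-p_k\|\le\Delta_k$, and*

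$$\mathbb E|W_k-W^\circ|^2\lesssim e^{-ck/N}|W_0-W^\circ|^2+\frac{d}{d/\alpha+R}+\frac1{d+R}. \tag{6}$$

**Proof:** The argument is given in the Appendix.

When $\alpha\ge1/d$, the last term of (6) is at most $\kappa$. Letting $k\to\infty$ and then $R\to\infty$ gives the limit in Theorem 8 of Hyland et al. (1997), now in mean square and for the actual iterates of (1).

Their bias error corresponds to $W^\circ-W^*$, where $W^*$ holds the exact ARMarkov coefficients of the plant, padded with zeros.

**Theorem 3:** *In the sensor noise model, let $M$ be at least the order of $G$. Then, with constants that may also depend on $G$ and on the spectrum of $v$,*

$$|W^\circ-W^*|\lesssim e^{-cL},\qquad \limsup_{k\to\infty}\mathbb E|W_k-W^*|^2\lesssim e^{-2cL}+\kappa+\frac1{d+R}. \tag{7}$$

**Proof:** The argument is given in the Appendix.

### 4.2. Noise rejection with a white input

With a white input, the first $L$ entries of $W^\circ$ are the Markov parameters $H=(H_1,\dots,H_L)^T$. This fact is familiar from least-squares identification (see Fledderjohn et al. 2010). Let $\hat H_k$ denote the first $L$ entries of $W_k$.

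**Theorem 4:** *In the sensor noise model, let $u$ be white with variance $\sigma_u^2$, and let $L\ge2$. Put $\rho=1-\mu\sigma_u^2$ and*

$$V=\frac{L\,\mathbb E\varepsilon_k^2}{\sigma_u^2R}\left[1-\frac{2\rho(1-\rho^R)}{R(1-\rho^2)}\right]. \tag{8}$$

*Then $V\asymp L/N$ and $\big|\|\hat H_k-H\|-\sqrt V\big|\le\Delta_k$. In particular, suppose that the parameters vary so that $M=O(L)$, $\kappa\to0$ and $\alpha d\to\infty$. Then the upper and lower limits of $\mathbb E|\hat H_k-H|^2$ as $k\to\infty$ both equal $(1+o(1))V$, and $V\asymp\kappa$.*

**Proof:** The argument is given in the Appendix.

## 5. Example

Take $\alpha=0.05$ and $\operatorname{tr}\Gamma=500\sigma_u^2$, so that $1-\rho=10^{-4}$. Evaluating the leading term (8) gives the following values.

| $R$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|---|
| $V(R)/V(1)$ | 0.997 | 0.967 | 0.736 | 0.180 | 0.020 |

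To leading order, batching has little effect until $R$ is comparable with $d/\alpha$. A larger $L$, chosen to lower the bias, therefore calls for a proportionally larger $R$.

## 6. Conclusion

Under Assumption 1, the steady-state mean-square error of (1) about $W^\circ$ is $O(\min\{\alpha,d/R\})$ for $1/d\le\alpha\le\bar\alpha$, uniformly in the size of the network. This order is shown to be exact only in the regime of Theorem 4. The true mean error is bounded through (5), and it is not claimed to vanish as $L\to\infty$ with $\alpha$ and $R$ fixed. Non-Gaussian signals, unconstrained weighting matrices and the law without a floor are not treated.

## Appendix

### Gaussian preliminaries

From now on $\xi_i$ denotes a scalar component of the driving noise and $t(i)$ its time. We write $\partial_i$ for the corresponding derivative and $\delta_i=\xi_i-\partial_i$. A *polynomial* is a possibly vector-valued element of a finite sum of Wiener chaoses, here always of degree at most six.

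We use two standard facts (Nualart 2006, Chapter 1). First, for square-integrable $(f_i)$ with square-integrable gradient,

$$\Big\|\sum_i\delta_if_i\Big\|^2=\sum_i\|f_i\|^2+\sum_{i,i'}\mathbb E\langle\partial_{i'}f_i,\partial_if_{i'}\rangle. \tag{A 1}$$

Second, on polynomials the maps $\nabla$ and $(f_i)\mapsto\sum_i\delta_if_i$ are bounded in $L^2$, and the $L^4$ and $L^2$ norms are equivalent, all with absolute constants.

Let $S_i$, $i\in I$, be deterministic linear maps with $\sum S_i^TS_i$ and $\sum S_iS_i^T$ of operator norm at most $A$. Writing $\xi_i=\delta_i+\partial_i$ and applying (A 1) gives

$$\Big\|\sum_{i\in I}\xi_iS_if\Big\|^2\lesssim A\Big(\|f\|^2+\sum_{i\in I}\|\partial_if\|^2\Big). \tag{A 2}$$

By Assumption 1,

$$\phi_j=\sum_\pi\beta_\pi\psi_j^\pi,\qquad \sum_\pi|\beta_\pi|e^{sl_\pi}\lesssim1. \tag{A 3}$$

Each *elementary regressor* $\psi_j^\pi$ is supported on either the $u$ block or the $y$ block. Its entry of lag $a\le d$ is a fixed channel of the driving noise at time $j-l_\pi-a$.

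For given $k,\pi,\pi'$, the trace of $\mathbb E\psi_k^\pi\psi_j^{\pi'T}$ is nonzero for at most one $j$. Hence

$$\sum_j|\operatorname{tr}\mathbb E\phi_k\phi_j^T|\lesssim d. \tag{A 4}$$

Define

$$T_jf=\sum_i\langle\partial_i\phi_j,\partial_if\rangle,\qquad \mathcal E_{k,n}(f)=\sum_{t(i)\le k}\omega_{ki}\|\partial_if\|^2,\qquad \omega_{ki}=e^{-(k-t(i))/n}.$$

**Lemma 1:** *Let $J$ be a finite set of times and $I_\pi$ the set of variables occurring in $\psi_j^\pi$, $j\in J$. Put $Q=\sum_\pi|\beta_\pi|\sum_{i\in I_\pi}\|\partial_if\|^2$. Then*

$$\sum_{j\in J}\|T_jf\|^2\lesssim dQ,\qquad m|J|\|f\|^2-CdQ\le2\sum_{j\in J}\|\phi_j^Tf\|^2\lesssim|J|\|f\|^2+dQ .$$

*Always $Q\lesssim\|\nabla f\|^2$. If $J\subset[k-n',k]$ and $n\ge2/s$, then $Q\lesssim e^{(n'+d)/n}\mathcal E_{k,n}(f)$.*

**Proof:** For an elementary regressor with entries $\xi_{i(j,a)}$, we have $(\sum_a\partial_{i(j,a)}f_a)^2\le d\sum_a(\partial_{i(j,a)}f_a)^2$. The map $(j,a)\mapsto(i(j,a),a)$ is injective, so (A 3) gives the first bound.

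Next apply (A 1) to $\phi_j^Tf-T_jf=\sum_i\delta_i\langle\partial_i\phi_j,f\rangle$. The first term is $\mathbb Ef^T\Gamma f$. By Cauchy–Schwarz, the modulus of the second is at most $C\sum_\pi|\beta_\pi|\sum_{i\text{ in }\psi_j^\pi}\|\partial_if\|^2$. For each $\pi$, a variable occurs in at most $d$ of the $\psi_j^\pi$. Summing over $J$ gives the two-sided bound. The bounds on $Q$ follow from (A 3). ∎

For a summable real sequence $(c_j)$, put $[c]=(d\sum_jc_j^2)^{1/2}+d\max_j|c_j|$.

**Lemma 2:** *For a polynomial $f$ of degree at most four and elementary regressors $\psi,\psi'$,*

$$\Big\|\sum_jc_j(\psi_j\psi_j'^T-\mathbb E\psi_j\psi_j'^T)f\Big\|\lesssim[c]\,\|f\|.$$

*The same bound holds with $\phi_j\phi_j^T-\Gamma$ in the sum.*

**Proof:** We have $\xi_i\xi_{i'}-\mathbb E\xi_i\xi_{i'}=\delta_i\delta_{i'}+\delta_i\partial_{i'}+\delta_{i'}\partial_i+\partial_i\partial_{i'}$. Each of the four resulting operators applies gradients, then a deterministic matrix, then divergences, so it suffices to bound the four matrices. Their entries are the $c_j$, placed according to the output lag $a$, the input lag $b$, and the variables $i=i(j,a)$ and $i'=i'(j,b)$.

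The first matrix has rows $(a,i,i')$ and columns $b$. Its columns have disjoint supports and squared norms at most $d\sum c_j^2$. The fourth is the transpose of a matrix of this kind. The second has rows $(a,i)$ and columns $(b,i')$, and the third has rows $(a,i')$ and columns $(b,i)$. These two have at most $d$ nonzero entries in each row and column, and hence norm at most $d\max|c_j|$. The last claim follows from (A 3). ∎

A process is called stationary below if it is a fixed function of the shifted driving noise.

**Lemma 3:** *Let $h_j\in\mathbb R^d$ and $\eta_j\in\mathbb R$ be stationary polynomial processes. For every $k$,*

$$\Big\|T_k\sum_jc_jh_j\Big\|\lesssim[c]\,\|h_0\|,\qquad \Big\|T_k\sum_jc_j\phi_j\eta_j\Big\|\lesssim[c]\,\|\eta_0\| .$$

**Proof:** Stationarity and Lemma 1 give $\sum_j\|T_kh_j\|^2=\sum_j\|T_jh_0\|^2\lesssim d\|h_0\|^2$. The first bound follows by Cauchy–Schwarz. For the second, write

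$$T_k(\phi_j\eta_j)=(\operatorname{tr}\mathbb E\phi_k\phi_j^T)\eta_j+\sum_i\langle\partial_i\phi_k,\phi_j\rangle\partial_i\eta_j .$$

The first term is handled by (A 4). For the other, Cauchy–Schwarz, stationarity and (A 3) reduce the claim to

$$\sum_k\Big\|\sum_i\langle\partial_i\psi_k,\psi'_0\rangle\partial_i\eta_0\Big\|^2\lesssim d\|\eta_0\|^2 .$$

The sequence indexed by $k$ has the form $\sum_a\xi_{i_a}S_a\nabla\eta_0$. Here the $\xi_{i_a}$ are the entries of $\psi_0'$, and each $S_a$ selects and shifts one channel. So (A 2) applies with $A=d$. ∎

### Proof of Theorem 1

Put $\vartheta_k=\mu_k/\mu$, $e_k=\eta_k-\Phi_kq_k$ and $\hat e_k=\vartheta_ke_k$, with $\hat e_k=0$ for $k<0$. Since $|\nabla\tau_k|^2\lesssim\tau_k$,

$$\vartheta_k\lesssim1,\qquad \vartheta_k^{-1}\lesssim1+\tau_k/d,\qquad |\nabla\log\vartheta_k|^2\lesssim1/d. \tag{A 5}$$

The functions $\vartheta_k$, $\vartheta_k\Phi_k$ and $\vartheta_k\hat\Gamma_k$ are bounded and Lipschitz. Hence $q_k$ and $\hat e_k$ have finite $D$-norms.

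*Step 1: reduction to an excitation inequality.* Let $e=\eta-\Phi_kx$ and $x^+=x+\mu_k\Phi_k^Te+\mu h$. Because $\mu_k\tau_k\le\bar\alpha$,

$$|x+\mu_k\Phi_k^Te|^2\le|x|^2+2\mu_k\langle\eta,e\rangle-(2-\bar\alpha)\mu_k|e|^2 .$$

Therefore, for $0<\epsilon\le1$,

$$|x^+|^2+c\mu_k|e|^2\le(1+\epsilon)|x|^2+C\mu_k|\eta|^2+2\epsilon^{-1}\mu^2|h|^2. \tag{A 6}$$

Let $a_k=\|q_k\|^2$ and $b_k=\mathbb E\vartheta_k|e_k|^2$. For small $\epsilon$, using (A 6) with $\epsilon\mu$ in place of $\epsilon$ gives

$$a_{k+1}+c\mu b_k\le(1+\epsilon\mu)a_k+C\mu\zeta^2/\epsilon. \tag{A 7}$$

Fix a horizon $k_*$ and let $\gamma=c_1/N$, where the small constant $c_1$ is chosen last. Write

$$\langle x\rangle=\mu\sum_{k=0}^{k_*}e^{\gamma k}x_k,\qquad \Xi=\|q_0\|_D^2+(\mu/\gamma)e^{\gamma k_*}\zeta^2 .$$

Summing (A 7) with weights $e^{\gamma k}$ yields

$$e^{\gamma k_*}a_{k_*+1}+\langle b\rangle\lesssim(\epsilon+c_1)\langle a\rangle+\Xi/\epsilon .$$

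Steps 2–5 will prove, with a constant that is uniform over all small $c_1$, that

$$\langle a\rangle\lesssim\langle b\rangle+\Xi. \tag{A 8}$$

Taking $\epsilon$ and $c_1$ small then gives

$$e^{\gamma k_*}a_{k_*+1}+\langle a\rangle+\langle b\rangle\lesssim\Xi. \tag{A 9}$$

If $R\lesssim d$, then $\mu/\gamma\lesssim1$, and (A 9) is (3). Larger $R$ needs one more argument, given in Step 3.

*Step 2: derivatives of the weights.* Differentiating (2) shows that $x_k=\partial_iq_k$ obeys (2) with the disturbances

$$\eta'_k=\partial_i\eta_k-(\partial_i\Phi_k)q_k+(\partial_i\log\vartheta_k)e_k,\qquad h'_k=(\partial_i\Phi_k)^T\hat e_k+\partial_ih_k .$$

Moreover, $\partial_i\hat e_k=\vartheta_k(\eta_k'-\Phi_kx_k)$.

Let $2/s\le n\lesssim R+d$, and put $g_k=\mathcal E_{k,n}(q_k)$ and $\hat g_k=\mathcal E_{k,n}(\hat e_k)$. Row $r$ of $\Phi_k$ involves only times before $k-r$. Together with (A 4), this gives

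$$\sum_i\omega_{ki}|(\partial_i\Phi_k)q_k|^2\lesssim\min\{1,n/R\}|q_k|^2,\qquad \sum_i|(\partial_i\Phi_k)^T\hat e_k|^2\lesssim\frac dR|\hat e_k|^2 .$$

Apply (A 6) to each $\partial_iq_k$ with $\epsilon=1/(2n)$, and sum with the weights $\omega_{k+1,i}$. Since $\mu d\lesssim1$ and $n\mu\lesssim1+\alpha R/d$,

$$g_{k+1}+c\mu\hat g_k\le e^{-1/(2n)}g_k+C\mu\big(\min\{1,n/R\}a_k+(1+n/R)b_k+\zeta^2\big).$$

For $\gamma\le1/(4n)$, summation gives

$$e^{\gamma k_*}g_{k_*+1}+\frac{\langle g\rangle}{n\mu}\lesssim\min\{1,n/R\}\langle a\rangle+(1+n/R)\langle b\rangle+\Xi. \tag{A 10}$$

*Step 3: long batches.* Suppose $R\ge\Lambda d$. We choose a small constant $\theta$ and then a large constant $\Lambda$, so that $n=\lceil\theta R\rceil\ge\max\{d,2/s\}$. Let $g_k$ correspond to this $n$, and let $g'_k=\mathcal E_{k,R}(q_k)$.

Apply Lemma 1 to $\sqrt{\vartheta_k}\,q_k$ and the $n$ newest rows of $\Phi_k$. With (A 5), this gives

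$$\mathbb E\vartheta_k|q_k|^2\lesssim\theta^{-1}(b_k+\zeta^2)+(d/n)g_k+a_k/n. \tag{A 11}$$

By (A 3), $\tau_k\lesssim R^{-1}\sum_\pi|\beta_\pi|\sum_r|\psi_{k-r}^\pi|^2$. For each $\pi$, a variable occurs at most $d$ times in this sum. Using (A 2) for one variable at a time, we obtain

$$\mathbb E\vartheta_k^{-1}|q_k|^2\lesssim a_k+g'_k/R. \tag{A 12}$$

By Cauchy–Schwarz, $\langle a\rangle^2$ is at most the product of the weighted sums of (A 11) and (A 12). Applying (A 10) to $g$ and $g'$ therefore gives

$$\langle a\rangle^2\lesssim\big((\theta+1/n)\langle a\rangle+\theta^{-1}(\langle b\rangle+\Xi)\big)\big(\langle a\rangle+\langle b\rangle+\Xi\big).$$

The implied constant does not depend on $\theta$ or $\Lambda$. For $\theta$ small and $\Lambda$ large, (A 8) follows, and hence (A 9).

To obtain (3), let $X_k=\zeta^2+(d/R)(g_k+g_k')$. Here $\mu/\gamma\lesssim R/d$, so (A 9) and (A 10), used at every horizon, give

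$$X_k\lesssim e^{-\gamma k}\|q_0\|_D^2+\zeta^2 .$$

Multiplying (A 11) by (A 12) at a single time gives $a_k\lesssim b_k+X_k$, uniformly in $c_1$. Thus (A 7), with $\epsilon$ small, becomes $a_{k+1}\le(1-c\mu)a_k+C\mu X_k$. For $\gamma\le c\mu/2$, this proves (3).

*Step 4: short batches, derivative bound.* Now let $R<\Lambda d$. We show that, for some $n\asymp d$ with $n\ge2/s$,

$$\langle g\rangle\lesssim\langle a\rangle+\langle b\rangle+\Xi. \tag{A 13}$$

Let $\theta_0$ be a small constant. If $R\ge\theta_0sd/2$, use (A 10) with $n=2d/s$. Otherwise take $n=\theta_0d$, so that $n\ge\max\{R,2/s\}$. The factor $n/R$ in (A 10) may now be large. We remove the term that causes it by defining

$$F_k^i=\mu\sum_{t<k}(\partial_i\Phi_t)^T\hat e_t .$$

Then $\partial_iq_k-F_k^i$ obeys (2) with the disturbances $\eta_k'-\Phi_kF_k^i$ and $\partial_ih_k$, and has the same output error as $\partial_iq_k$. Put $\tilde g_k=\sum_i\omega_{ki}\|\partial_iq_k-F_k^i\|^2$. Repeating Step 2 gives

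$$\frac{\langle\tilde g\rangle}{n\mu}+\langle\hat g\rangle\lesssim\langle a\rangle+\langle b\rangle+\Xi+\Big\langle\sum_i\omega_{ki}\|\Phi_kF_k^i\|^2\Big\rangle. \tag{A 14}$$

We claim that

$$\Big\langle\sum_i\omega_{ki}\big(\|F_k^i\|^2+\|\Phi_kF_k^i\|^2\big)\Big\rangle\lesssim\mu^2dn\big(\langle b\rangle+\langle\hat g\rangle\big). \tag{A 15}$$

The constants in (A 14) and (A 15) do not depend on $\theta_0$, and $\mu^2dn\lesssim\theta_0$. For small $\theta_0$, the term $\langle\hat g\rangle$ can therefore be absorbed, and (A 13) follows.

To prove (A 15), write $F_k^i=\mu R^{-1/2}\sum_{r',\pi}\beta_\pi Z^{r',\pi}$, where

$$Z^{r',\pi}=\sum_{t<k}(\partial_i\psi^\pi_{t-r'})\hat e_{t,r'} .$$

Fix $r'$, $\pi$, the channel of $i$, and the age $\sigma=k-t(i)$. The nonzero entries of $Z$ are $Z_a=\hat e_{t_a,r'}$, where $t_a=t(i)+a+r'+l_\pi<k$. For these entries, $a\le\min\{\sigma,d\}$ and $k-t_a\le\sigma$.

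Let $\xi_{i_a}$ be the matching entries of $\psi^{\pi'}_{k-r}$, and write $l'=l_{\pi'}$. By (A 1),

$$\Big\|\sum_a\xi_{i_a}Z_a\Big\|^2\lesssim\sum_a\|Z_a\|^2+\sum_{a,b}\|\partial_{i_b}Z_a\|^2+d\sum_a\|\partial_{i_a}Z_a\|^2. \tag{A 16}$$

The ages $t_a-t(i_b)$ are at most $j_*=R+l'+\min\{\sigma,d\}$, and negative ages contribute nothing. For fixed $a$, these ages are distinct as $b$ varies. They are also distinct along $b=a$, where they equal $2a$ plus a constant.

Let $B=\langle\|\hat e_{k,r'}\|^2\rangle$ and $D_j=\langle\sum_{t(i')=k-j}\|\partial_{i'}\hat e_{k,r'}\|^2\rangle$. A delay of at most $\sigma$ costs a factor of at most $e^{\gamma\sigma}$ in $\langle\cdot\rangle$. So the weighted sum over $k$ of the right side of (A 16) is at most

$$Cde^{\gamma\sigma}\Big(B+\sum_{j\le j_*}D_j\Big).$$

Multiply by $e^{-\sigma/n}$ and sum over $\sigma$. A given $D_j$ occurs only if $j-R-l'\le\min\{\sigma,d\}$. Since $R\le n$, $n\ge2/s$ and $\gamma d\le1$, the result is at most

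$$Cdn\,e^{sl'/2}\Big(B+\sum_je^{-j/n}D_j\Big).$$

Summed over $r'$, the last bracket is at most $C\langle b\rangle+\langle\hat g\rangle$. Minkowski's inequality in $\pi,\pi'$, Cauchy–Schwarz in $r'$, and averaging over $r$ now give the bound on $\Phi_kF_k^i$ in (A 15). The bound on $F_k^i$ uses only the term $\sum_a\|Z_a\|^2$.

*Step 5: short batches, excitation.* Keep the $n$ of Step 4 and put $z_k=a_k+g_k$. Let $\ell=\ell_0d$, where $\ell_0\ge2(\Lambda+1)$ is a large integer. In this step, only constants written $C'$ may depend on $\ell_0$.

Fix $t\ge0$. Put $f=q_t$, $\mathcal K=[t+\ell,t+2\ell)$ and

$$P_t=(z_t+z_{t+\ell})^{1/2}\Big(\zeta^2+\frac1\ell\sum_{j=t}^{t+2\ell-1}b_j\Big)^{1/2}.$$

The increment $w=q_{t+\ell}-q_t$ satisfies

$$\|w\|^2=\mu\sum_{j=t}^{t+\ell-1}\mathbb E\big(\langle\Phi_jw,\hat e_j\rangle+\langle w,h_j\rangle\big).$$

Lemma 1 gives $\sum_j\|\Phi_jw\|^2\le C'\ell(z_t+z_{t+\ell})$. Since $\mu\ell\le C'$, we obtain $\|w\|^2\le C'P_t$.

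Split $\Phi_k=\Phi_k^++\Phi_k^-$, where $\Phi_k^+$ involves the variables after time $t$ and $\Phi_k^-$ the others. Split $\phi_j$ in the same way. For $k\in\mathcal K$, only terms with $l_\pi\ge\ell/2$ contribute to $\Phi_k^-$. Applying (A 2) one variable at a time, and using $de^{-s\ell/4}\lesssim1/\ell$, gives

$$\mathbb E|\Phi_k^-|^2|x|^2\lesssim\ell^{-1}\big(\|x\|^2+\mathcal E_{k,n}(x)\big) \tag{A 17}$$

for every $x$ of finite $D$-norm. Taking $x=1$ shows that $\mathbb E\Phi_k^{+T}\Phi_k^+\succeq(m/2)I$ for large $\ell_0$. Since $f$ is independent of $\Phi_k^+$, it follows that $\|\Phi_k^+f\|^2\ge ma_t/2$.

Let $B_j=\sum_{k\in\mathcal K,\,k>j}\Phi_k^{+T}\Phi_k^+f$. Expanding $q_k-f$ by (2) gives

$$\begin{aligned}\sum_{k\in\mathcal K}|\Phi_k^+f|^2={}&\sum_{k\in\mathcal K}\langle\Phi_k^+f,\eta_k-e_k-\Phi_k^-q_k\rangle-\langle B_{t+\ell-1},w\rangle\\&-\mu\sum_{j\in\mathcal K}\big(\langle\Phi_jB_j,\hat e_j\rangle+\langle B_j,h_j\rangle\big).\end{aligned} \tag{A 18}$$

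Let $\mathbb E_t$ denote conditioning on the variables up to time $t$, under which $f$ is constant. We have $B_j=\sum_{j'}c_{j'}\phi_{j'}^+\phi_{j'}^{+T}f$ with $0\le c_{j'}\le1$ and $\sum c_{j'}\le\ell$. The centred form of $\phi_{j'}^+\phi_{j'}^{+T}$ is a conditional expectation of $\phi_{j'}\phi_{j'}^T-\Gamma$. Hence Lemma 2 and Jensen's inequality give $\mathbb E_t|B_j|^2\lesssim\ell^2|f|^2$.

For any row $k$, the quantity $\phi_k^{+T}B_j$ is a divergence, of conditional norm $O(\ell|f|)$, plus

$$\sum_{j'}c_{j'}\big[(\operatorname{tr}\Gamma^+_{kj'})\phi_{j'}^{+T}f+\phi_{j'}^{+T}\Gamma^+_{kj'}f\big],\qquad \Gamma^+_{kj'}=\mathbb E\phi_k^+\phi_{j'}^{+T}.$$

The matrices $\Gamma^+_{kj'}$ have bounded operator norm, and the proof of (A 4) applies to them. Thus $\mathbb E_t|\Phi_j^+B_j|^2\lesssim\ell^2|f|^2$. Combining these conditional bounds and Gaussian fourth moments with (A 5) and (A 17), we find for $j,k\in\mathcal K$ that

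$$\|\Phi_jB_j\|^2\lesssim\ell^2z_t,\qquad \mathbb E\vartheta_k^{-1}|\Phi_k^+f|^2\lesssim z_t,\qquad \|\Phi_k^-q_k\|^2\lesssim z_k/\ell .$$

Take expectations in (A 18), divide by $\ell$, and apply Cauchy–Schwarz to each term. This gives

$$a_t\le C\sqrt{a_t}\Big[\Big(\ell^{-2}\sum_{k\in\mathcal K}z_k\Big)^{1/2}+\|w\|\Big]+C'P_t ,$$

and hence

$$a_t\le C\ell^{-2}\sum_{k\in\mathcal K}z_k+C'P_t .$$

Sum this over $0\le t\le k_*-2\ell$ with weights $\mu e^{\gamma t}$. The remaining times are covered by (A 7) with $\epsilon=1/\ell_0$, which gives $a_k\le Ca_{\max\{k-2\ell,0\}}+C'\zeta^2$. For $\gamma\ell\le1$, we obtain

$$\langle a\rangle\le C\langle z\rangle/\ell+C'\langle z\rangle^{1/2}(\langle b\rangle+\Xi)^{1/2}+C'\Xi .$$

Inserting (A 13) and taking $\ell_0$ large proves (A 8). ∎

### Proof of Theorem 2

*Step 1: the residual.* Let $E$ be the diagonal matrix with entry $e^{\epsilon a}$ at each coordinate of lag $a$. Entries of $\Gamma$ between lags $a$ and $b$ are $O(e^{-2s|a-b|})$. For a small constant $\epsilon\le s$, the Schur test therefore bounds the operator norm of $E\Gamma E^{-1}-\Gamma$ by $m/2$. Hence

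$$|EW^\circ|\le(2/m)\,|E\,\mathbb E\phi_ky_k|\lesssim1 ,$$

and so $\sum_a|W_a^\circ|\lesssim1$. Thus $\varepsilon_j$ is a causal linear filter of the driving noise whose coefficients have bounded absolute sum.

Also $\mathbb E\phi_j\varepsilon_j=0$, which gives $\mathbb Ep_k=0$. It follows that $\phi_j\varepsilon_j$ is a combination, with coefficients of bounded absolute sum, of centred products of an elementary regressor and one shifted variable. A sum of such a product over $j$ with weights $c_j$ has squared norm at most $2d\sum c_j^2$.

*Step 2: two correction terms.* Let $m'=m(2-\bar\alpha)/2$ and $\lambda=1-m'\mu$. Then $1/2\le\lambda<1$, and $I-\mu\Gamma$ has operator norm at most $\lambda$. For stationary $f_k$, the stationary solution of $x_{k+1}=(I-\mu\Gamma)x_k+\mu f_k$ satisfies

$$x_k=S_k+\sum_{t\ge1}\mu\lambda^{t-1}(m'I-\Gamma)x_{k-t},\qquad S_k=\sum_{t\ge1}\mu\lambda^{t-1}f_{k-t}. \tag{$*$}$$

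The difference $x-S$ solves the same recursion with forcing $(m'I-\Gamma)S$. Hence $\|x_k\|\lesssim\|S_k\|$.

Averaging the weights $\mu\lambda^t$ or $\mu\lambda^{t/2}$ over a batch gives row weights with bounded sum and maximum $O(1/N)$. For these weights $[c]\lesssim\sqrt\kappa$. Step 1 now gives $\|p_k\|\lesssim\sqrt\kappa$.

Let $p'$ be the stationary solution with forcing $-(\hat\Gamma_k-\Gamma)p_k$. We claim that $\|p_k'\|\lesssim\kappa$. Substituting $(*)$ for $p$, it suffices to bound

$$\sum_{1\le t<\sigma}\mu^2\lambda^{\sigma-2}(\hat\Gamma_{k-t}-\Gamma)\big(\hat c_{k-\sigma}+(m'I-\Gamma)p_{k-\sigma}\big).$$

For the part containing $p$, fix $\sigma$. The sum over $t$ has row weights at most $\min\{1,\sigma/R\}$, with total at most $\sigma$. Thus $[c]\lesssim(1+\mu\sigma)\sqrt\kappa/\mu$. Lemma 2 and summation over $\sigma$ bound this part by $C\kappa$.

For the part containing $\hat c$, expand both factors into centred elementary products. By Wick's formula, every product of factors $\xi_i\xi_{i'}-\mathbb E\xi_i\xi_{i'}$ has nonnegative expectation. The norm of each elementary term therefore does not decrease when its nonnegative coefficients are increased. Replace $\lambda^{\sigma-2}1_{t<\sigma}$ by $\lambda^{(t-1)/2}\lambda^{(\sigma-2)/2}$, for $t\ge1$ and $\sigma\ge2$. The double sum then factorizes, and Lemma 2 and Step 1 bound it by $C\sqrt\kappa\sqrt\kappa$. This proves the claim.

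*Step 3: the corrections seen at the output.* We show that

$$\|\Phi_kp_k\|\lesssim\sqrt\kappa,\qquad\|\Phi_kp'_k\|\lesssim\kappa .$$

For $R>d$, this follows from Lemma 1. For $R\le d$, the weights $c_t=\mu\lambda^{t-1}$ satisfy $[c]\lesssim\sqrt\alpha\lesssim\sqrt\kappa$. Any polynomial $x$ satisfies $\|\phi_j^Tx\|\lesssim\|x\|+\|T_jx\|$. Applying Lemma 3 to $(*)$, one batch row at a time, gives $\|\phi_j^Tp_k\|\lesssim\sqrt\kappa$ for all $j$ and $k$.

The forcing of $p'$ is $\Gamma p_k-R^{-1}\sum_r\phi_{k-r}(\phi_{k-r}^Tp_k)$. A second application of Lemma 3 to $(*)$ therefore gives $\|\phi_j^Tp_k'\|\lesssim\kappa$.

*Step 4: the remainder.* Let $q_k=W_k-W^\circ-p_k-p_k'$ and $U_k=Y_k-\Phi_k(W^\circ+p_k+p_k')$. Then $U_k$ is a polynomial with $\|U_k\|\lesssim1$, and

$$q_{k+1}=q_k-\mu_k\hat\Gamma_kq_k+(\mu_k-\mu)\Phi_k^TU_k-\mu(\hat\Gamma_k-\Gamma)p_k' .$$

This is (2) with

$$\begin{array}{lll}\eta_k=(1-\vartheta_k^{-1})U_k,&h_k=-(\hat\Gamma_k-\Gamma)p_k',&\text{if }R>d,\\[2pt]\eta_k=(1-\vartheta_k^{-1})U_k-\vartheta_k^{-1}\Phi_kp_k',&h_k=\Gamma p_k',&\text{if }R\le d.\end{array}$$

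The trace $\tau_k$ is a sum of squares of $u$ and $y$, with weights at most $\min\{1,d/R\}$ and total weight $d$. The squared covariances of the signals are summable, so

$$\|\tau_k-\operatorname{tr}\Gamma\|^2\lesssim d^2/(d+R). \tag{A 19}$$

Since $\nu d\le\operatorname{tr}\Gamma$, we have $|1-\vartheta_k^{-1}|\le|\tau_k-\operatorname{tr}\Gamma|/\operatorname{tr}\Gamma$ and $|\nabla\vartheta_k^{-1}|\le|\nabla\tau_k|/\operatorname{tr}\Gamma$. By Hölder's inequality, every polynomial $x$ satisfies

$$\|(1-\vartheta_k^{-1})x\|_D\lesssim(d+R)^{-1/2}\|x\| .$$

For $R>d$, Lemma 2 gives $\|h_k\|_D\lesssim\kappa\sqrt{d/R}$. For $R\le d$, we have $\|h_k\|_D\lesssim\kappa$. In both cases Theorem 1 applies, with

$$\zeta\lesssim\kappa+(d+R)^{-1/2},\qquad \|q_0\|_D\lesssim|W_0-W^\circ|+\sqrt\kappa .$$

Adding $\|p_k'\|\lesssim\kappa$ proves (5). The other statements follow from $\mathbb Ep_k=0$, $\|p_k\|^2\lesssim\kappa$ and $\kappa<2$. ∎

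### Proof of Theorem 3

Take a minimal realization of $G$, of order $n$. Let $\sum_{j=1}^na_jz^{n-j}$ be the remainder of $z^{L+n}$ modulo its characteristic polynomial. The $a_j$ are entries of the $(L+n)$th power of a stable companion matrix, so $\sum|a_j|\lesssim e^{-cL}$.

By the Cayley–Hamilton theorem, $(Gu)_k-\sum_ja_j(Gu)_{k-L-j}$ is a combination of $u_{k-1},\dots,u_{k-L-n}$. Its coefficients, together with the $a_j$, make up $W^*$. Hence

$$y_k-\phi_k^TW^*=v_k-\sum_ja_jv_{k-L-j}.$$

This variable is uncorrelated with $u$. Its covariance with $y_{k-L-i}$ equals its covariance with $v_{k-L-i}$. These covariances form a vector of norm $O(e^{-cL})$, uniformly in $M$. Thus $|\Gamma(W^\circ-W^*)|\lesssim e^{-cL}$, which gives the first bound in (7). The second follows from (6). ∎

### Proof of Theorem 4

The variables $u_{k-1},\dots,u_{k-L}$ are independent of the other regressors and of $y_k-\sum_{a\le L}H_au_{k-a}$. Hence $\Gamma$ is block diagonal with first block $\sigma_u^2I$, and the first block of $W^\circ$ is $H$. Moreover, $\varepsilon_j$ depends only on $v$ and on inputs before time $j-L$.

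For fixed $a\le L$, the products $u_{j-a}\varepsilon_j$ are therefore uncorrelated in $j$, each with variance $\sigma_u^2\mathbb E\varepsilon_j^2$. Coordinate $a$ of (4) is a scalar recursion with pole $\rho\in(0,1)$. Its variance is

$$\frac{\mathbb E\varepsilon_j^2}{\sigma_u^2}\cdot\frac{1-\rho}{1+\rho}\cdot\frac1{R^2}\sum_{r,r'=0}^{R-1}\rho^{|r-r'|}=\frac VL .$$

Since $m\le\mathbb E\varepsilon_j^2\lesssim1$, this variance is of order $\min\{1-\rho,1/R\}\asymp1/N$. Restricting (5) to the first $L$ coordinates gives the stated inequality.

In the limiting regime, $V\asymp\kappa$ and $\kappa=o(\sqrt\kappa)$. Also $\kappa(d+R)\ge\alpha d/2\to\infty$. Hence $\lim_{k\to\infty}\Delta_k=o(\sqrt V)$. ∎

## References

Aguech, R., Moulines, E., and Priouret, P., 2000, On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM Journal on Control and Optimization*, **39**.

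Akers, J. C., and Bernstein, D. S., 1997, Time-domain identification using ARMARKOV/Toeplitz models. *Proceedings of the American Control Conference*.

Bitmead, R. R., and Anderson, B. D. O., 1980, Lyapunov techniques for the exponential stability of linear difference equations with random coefficients. *IEEE Transactions on Automatic Control*, **25**.

Butterweck, H. J., 2001, A wave theory of long adaptive filters. *IEEE Transactions on Circuits and Systems I*, **48**.

Douglas, S. C., and Pan, W., 1995, Exact expectation analysis of the LMS adaptive filter. *IEEE Transactions on Signal Processing*, **43**.

Fledderjohn, M. S., Holzel, M. S., Palanthandalam-Madapusi, H. J., Fuentes, R. J., and Bernstein, D. S., 2010, A comparison of least squares algorithms for estimating Markov parameters. *Proceedings of the American Control Conference*.

Florian, S., and Feuer, A., 1986, Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case). *IEEE Transactions on Acoustics, Speech, and Signal Processing*, **34**.

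Guo, L., and Ljung, L., 1995, Performance analysis of general tracking algorithms. *IEEE Transactions on Automatic Control*, **40**.

Haagerup, U., and Pisier, G., 1993, Bounded linear operators between C\*-algebras. *Duke Mathematical Journal*, **71**.

Hassibi, B., Sayed, A. H., and Kailath, T., 1996, $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, **44**.

Huo, D., Chen, Y., and Xie, Q., 2023, Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *Proceedings of ACM SIGMETRICS*.

Hyland, D. C., Collins, E. G., Jr, Haddad, W. M., and Hunter, D. L., 1997, Neural network system identification for improved noise rejection. *International Journal of Control*, **68**.

Mou, W., Pananjady, A., Wainwright, M. J., and Bartlett, P. L., 2021, Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.

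Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P., 2020, Least squares regression with Markovian data: fundamental limits and algorithms. *Advances in Neural Information Processing Systems*, **33**.

Nualart, D., 2006, *The Malliavin Calculus and Related Topics*, second edition (Berlin: Springer).

Qin, Z., and Chen, Y., 2026, Structured adaptive tensor prediction for streaming data. arXiv:2606.10085.

Reyhanian, N., and Haupt, J., 2021, Online stochastic gradient descent learns linear dynamical systems from a single trajectory. arXiv:2102.11822.

Shen, Y., Zhang, Y., and Zhou, W.-X., 2026, SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.
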